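# Obtuse Sequences, Consecutive Submodularity and Consecutive k-Means Partitions in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the Gaussian score of a sequence of points in any dimension, we prove that consecutive submodularity for all positive weights is equivalent to the existence of consecutive optimal partitions for all positive weights. Both hold exactly when no ordered triple of points has an acute angle at its middle point. Weighted k-means is therefore solved exactly by dynamic programming on such sequences, which include all coordinatewise monotone data and all two-objective Pareto fronts.

## 1 Preliminaries

Fix $n\ge 2$ and write $\mathcal V=\{1,\dots,n\}$. Given a set function $F$ and a number $1\le t\le n$, we study the program

$$\max_{\{S_1,\dots,S_t\}}\ \sum_{j=1}^t F(S_j) \tag{1}$$

over partitions of $\mathcal V$ into $t$ nonempty blocks. A set is *consecutive* if it is an interval of $\mathcal V$, and a partition is consecutive if all its blocks are.

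**Definition 1.** *$F$ has the* Consecutive Partitions Property (CPP) *if (1) has a consecutive solution for every $t$. It is* consecutive submodular *if all consecutive $U,V$ satisfy*

$$F(U)+F(V)\ge F(U\cap V)+F(U\cup V). \tag{2}$$

Under CPP, (1) reduces to a shortest path problem. The classical source of CPP is planar. If $F(S)=f(\sum_S x_i,\sum_S y_i)$ with $f$ convex and subadditive and $y_i>0$, then CPP holds once the items are sorted by $x_i/y_i$. This line of results runs from Fisher [Fisher] through Chakravarty, Orlin and Rothblum [COR] to the scan statistics of Pehlivanian and Neill [PehlNeill].

Pehlivanian [Pehl] introduced consecutive submodularity in order to recognize CPP from $F$ itself. He observed that the two properties agree on the scores $x^\alpha y^{-\beta}$, although (2) alone does not imply CPP. He asked what further property of $F$ is needed, and proposed to find it by extending $F$ to a convex function in the plane. We answer this question for his leading example, $x^2/y$, when $x$ is a vector of any dimension. In that setting a planar extension need not exist.

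**Definition 2.** *For points $z_1,\dots,z_n\in\mathbb R^d$ and positive weights $Y=(y_1,\dots,y_n)$, put*

$$y(S)=\sum_{i\in S}y_i,\qquad x(S)=\sum_{i\in S}y_iz_i,\qquad \mu_S=\frac{x(S)}{y(S)}.$$

*The* Gaussian score *is $F(S)=\|x(S)\|^2/y(S)$, with $F(\emptyset)=0$.*

Write $\Delta_{ij}=\|z_i-z_j\|^2$. The *error* of a block is

$$E(S)=\sum_{i\in S}y_i\|z_i-\mu_S\|^2=\sum_{i\in S}y_i\|z_i\|^2-F(S)=\frac1{y(S)}\sum_{\substack{i,j\in S\\ i<j}}y_iy_j\Delta_{ij}. \tag{3}$$

So (1) minimizes the total error, and is the weighted k-means problem with $t$ clusters. It is NP-hard for $t=2$ in general dimension [ADHP], and for general $t$ when $d=2$ [MNV]. Fisher's theorem is the case $d=1$.

**Definition 3.** *The sequence $z_1,\dots,z_n$ is* obtuse *if, for all $i<j<k$,*

$$\langle z_j-z_i,\ z_k-z_j\rangle\ge0,\quad\text{or equivalently}\quad \Delta_{ik}\ge\Delta_{ij}+\Delta_{jk}. \tag{4}$$

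Right angles and repeated points are allowed. Our main result is the following.

**Theorem 1.** *For $z_1,\dots,z_n\in\mathbb R^d$, the following are equivalent.*

*(i) The Gaussian score is consecutive submodular for every $Y$.*

*(ii) The Gaussian score has CPP for every $Y$.*

*(iii) For every $Y$, program (1) with $t=2$ has a consecutive solution.*

*(iv) The sequence is obtuse.*

*If these hold and the points are distinct, then every solution of (1) is consecutive.*

The usual proofs of CPP show that a nonconsecutive partition can be improved by moving one item, or that all nearest-center cells are intervals [NielNock]. Neither argument is available here.

**Example:** Take three copies each of $(1,0)$, $(0,0)$, $(0,1)$, in this order, with unit weights. The sequence is obtuse. Consider any of the three bipartitions that separate one triple of copies from the other six items. Moving an item out of the small block increases the error. Moving an item out of the large block saves at most $\frac65\cdot\frac12$ and costs at least $\frac34$. So all three bipartitions are strict local optima, including the nonconsecutive one.

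It follows that $F$ is not of the form $f(v(S))$, where $v(S)=\sum_Sv_i$, $v_i\in\mathbb R\times\mathbb R^+$ and $f$ is convex. Suppose it were, and sort the $v_i$ by ratio. If $i,k\in A$ and $j\notin A$ lies between them, then $v_j$ is a nonnegative combination of $v_i$ and $v_k$. Hence $v(A)$ is a convex combination of $v(A)-v_i$, $v(A)+v_j$ and $v(A)-v_k$. The function $p\mapsto f(p)+f(v(\mathcal V)-p)$ is convex, so one of these three moves does not lower the score. Every strict local optimum is therefore consecutive in the ratio order. But three disjoint triples cannot all be initial or final segments of one order.

### 1.1 Consecutive submodularity of the Gaussian score

For disjoint nonempty sets $S_1,\dots,S_m$ with union $S$, we have the variance decomposition

$$E(S)=\sum_aE(S_a)+\frac1{y(S)}\sum_{a<b}y(S_a)y(S_b)\|\mu_{S_a}-\mu_{S_b}\|^2. \tag{5}$$

In particular, $E$ is monotone and superadditive. Write $I<J$ if every element of $I$ precedes every element of $J$.

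**Lemma 1.** *If the sequence is obtuse and $I<J<K$ are nonempty, then $\langle\mu_J-\mu_I,\mu_K-\mu_J\rangle\ge0$.*

*Proof.* Fix $j\in J$ and average (4) over $i\in I$ and $k\in K$. The result says that $z_j$ lies in the closed ball with diameter $[\mu_I,\mu_K]$. The ball is convex, so it contains $\mu_J$. □

**Proposition 1.** *In Theorem 1, (i) is equivalent to (iv), and (iii) implies (iv).*

*Proof.* By (3), inequality (2) is the same as $E(U)+E(V)\le E(U\cap V)+E(U\cup V)$.

(iv) ⇒ (i). The case of nested $U,V$ is trivial, and the disjoint case follows from (5). Otherwise we may write $U=I\cup J$ and $V=J\cup K$, with $I<J<K$ nonempty and of weights $a,b,c$. Put $P=\|\mu_I-\mu_J\|^2$ and $Q=\|\mu_J-\mu_K\|^2$. Lemma 1 gives $\|\mu_I-\mu_K\|^2\ge P+Q$. By (5), the difference $E(U\cap V)+E(U\cup V)-E(U)-E(V)$ is at least

$$aP\left(\frac{b+c}{a+b+c}-\frac b{a+b}\right)+cQ\left(\frac{a+b}{a+b+c}-\frac b{b+c}\right)\ge0 .$$

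(i) ⇒ (iv). Fix $i<j<k$. Take $y_i=y_k=1$ and $y_j=N$, and let the other weights tend to $0$. For $U=\{i,\dots,j\}$ and $V=\{j,\dots,k\}$ we obtain

$$\frac N{N+1}(\Delta_{ij}+\Delta_{jk})\le\frac{N(\Delta_{ij}+\Delta_{jk})+\Delta_{ik}}{N+2}.$$

This says $\Delta_{ik}\ge\frac N{N+1}(\Delta_{ij}+\Delta_{jk})$. Now let $N\to\infty$.

(iii) ⇒ (iv). Suppose $\Delta_{ik}<\Delta_{ij}+\Delta_{jk}$ for some $i<j<k$. Both terms on the right must be positive. Take $y_i=1/\Delta_{ij}$, $y_k=1/\Delta_{jk}$, $y_j=N$, and all other weights equal to $\varepsilon$. As $\varepsilon\to0$, the error of the bipartition with block $\{i,k\}$ tends to $\Delta_{ik}/(\Delta_{ij}+\Delta_{jk})<1$.

A consecutive bipartition puts $j$ with $i$ or with $k$. Its error is at least $\min\{E(\{i,j\}),E(\{j,k\})\}$, which tends to $1$ as $N\to\infty$. So (iii) fails. □

### 1.2 Consecutive partition results for obtuse sequences

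It remains to prove that (iv) implies (ii). The main work is the case of two blocks. We begin with a standard fact; see for example [TelVat].

**Lemma 2.** *If the points are distinct and $\{A,B\}$ is an optimal bipartition, then every point is strictly closer to the centroid of its own block than to the other centroid.*

*Proof.* Splitting off a point different from $\mu_{\mathcal V}$ gives error less than $E(\mathcal V)$. So $\mu_A\ne\mu_B$, by (5).

Suppose $i\in A$ is at least as close to $\mu_B$ as to $\mu_A$. Then $A\ne\{i\}$. Moving $i$ to $B$ with the centers held fixed does not increase the error. By optimality, recomputing the centroids cannot decrease it, so neither centroid changes. This forces $\mu_A=z_i=\mu_B$, a contradiction. □

The next proof locates the run of the partition that contains the weighted median. It then compares the partition with the two cuts at the ends of that run.

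**Proposition 2.** *For an obtuse sequence of distinct points and any $Y$, every optimal bipartition is consecutive.*

*Proof.* Let $\{A,B\}$ be optimal, and scale the weights so that $y(\mathcal V)=1$. Choose an index with weight at most $\frac12$ strictly on each side of it. Let $M$ be the maximal interval that contains this index and lies within one block, and name the blocks so that $M\subseteq B$.

Let $L$ and $R$ be the sets of indices before and after $M$. The last element of $L$ and the first element of $R$, when they exist, belong to $A$. Errors are invariant under translation, so we may assume $\mu_M=0$. Put

$$p=y(A),\quad q=y(B),\quad \ell=y(L),\quad r=y(R),$$

$$\xi=1-2\ell,\qquad \eta=1-2r,\qquad w=\ell+r-2\ell r=\tfrac12(1-\xi\eta).$$

Then $\xi,\eta\ge0$ and $\ell+r<1$. For $T\in\{L,R\}$ define

$$a_T=\frac{x(A\cap T)}p,\qquad b_T=\frac{x(B\cap T)}q,\qquad g_T=\frac{y(B\cap T)}q .$$

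Thus $\mu_A=a_L+a_R$, $\mu_B=b_L+b_R$, and

$$\ell+r=p+q(g_L+g_R). \tag{6}$$

Reversing the sequence if necessary, assume $g_L\le g_R$.

*Step 1: signs of inner products.* Lemma 1, with middle set $M$, gives

$$\langle z_i,z_k\rangle\le0\qquad(i\in L,\ k\in R). \tag{7}$$

For nonempty $T\in\{L,R\}$, let $\zeta_T$ be the point of $T$ adjacent to $M$. We claim that

$$\langle z_j,z_k\rangle\ge\langle z_j,\zeta_T\rangle\ge\|\zeta_T\|^2\qquad(j,k\in T). \tag{8}$$

Write $\zeta=\zeta_T$. The second inequality says $\langle z_j-\zeta,\zeta-\mu_M\rangle\ge0$, which is trivial if $z_j=\zeta$ and otherwise follows from Lemma 1. For the first, write

$$\langle z_j,z_k-\zeta\rangle=\langle z_j-\zeta,z_k-\zeta\rangle+\langle\zeta,z_k-\zeta\rangle .$$

The last term is nonnegative by what we just showed. The other term is symmetric in $j$ and $k$, so we may suppose the index $j$ is no farther from $M$ than $k$. It then equals $\|z_j-\zeta\|^2+\langle z_j-\zeta,z_k-z_j\rangle$, which is nonnegative by (4). This proves (8).

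By (7) and (8), $\langle a_L,a_R\rangle\le0$, and the following numbers are nonnegative:

$$u_L=\langle a_L,b_L\rangle,\qquad u_R=\langle a_R,b_R\rangle,\qquad c=-\langle b_L,b_R\rangle .$$

Define $\beta$ and $\delta$ by $\|\mu_B\|^2=\beta$ and $\|\mu_A\|^2=\beta+2\delta$. Then

$$\|a_L\|^2+\|a_R\|^2\ge\beta+2\delta,\qquad \|b_L\|^2+\|b_R\|^2=\beta+2c. \tag{9}$$

By Lemma 2, $\langle z_i,\mu_A-\mu_B\rangle$ is greater than $\delta$ for $i\in A$ and less than $\delta$ for $i\in B$. Averaging over $M$ shows that $\delta>0$. Since $\zeta_T$ is a point of $A$, we also have

$$\delta<\langle\zeta_T,\mu_A-\mu_B\rangle .$$

Suppose $g_T>0$, and multiply this by $g_T$. The part of $\mu_A$ from the side opposite to $T$ contributes at most $0$, by (7). The other part satisfies $g_T\langle\zeta_T,a_T\rangle\le u_T$, by (8). Hence

$$g_T\delta<u_T-g_T\langle\zeta_T,b_L+b_R\rangle\qquad\text{whenever }g_T>0. \tag{10}$$

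*Step 2: comparison with two cuts.* The optimal score is $W=p\|\mu_A\|^2+q\|\mu_B\|^2=\beta+2p\delta$. Comparing it with the scores of $\{L,M\cup R\}$ and $\{L\cup M,R\}$ gives

$$(1-\ell)\|x(L)\|^2+\ell\|x(R)\|^2\le\ell(1-\ell)W,$$

$$r\|x(L)\|^2+(1-r)\|x(R)\|^2\le r(1-r)W .$$

If $L$ or $R$ is empty, the corresponding inequality reads $0\le0$. Multiply the first by $\eta$ and the second by $\xi$, and add. We have the identities

$$(1-\ell)\eta+r\xi=\ell\eta+(1-r)\xi=1-\ell-r,$$

$$\ell(1-\ell)\eta+r(1-r)\xi=(1-\ell-r)w .$$

They yield $\|x(L)\|^2+\|x(R)\|^2\le wW$. Substituting $x(T)=pa_T+qb_T$ and using (9), we get

$$p^2(\beta+2\delta)+q^2(\beta+2c)+2pq(u_L+u_R)\le w(\beta+2p\delta).$$

Since $p^2+q^2-w\ge\frac12-w=\frac12\xi\eta$, it follows that

$$2p(w-p)\delta\ \ge\ \tfrac12\xi\eta\,\beta+2q^2c+2pq(u_L+u_R). \tag{11}$$

The right side is nonnegative, so $w\ge p$. By (6) and the formula for $w$, this means

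$$w-p=q(g_L+g_R)-2\ell r\ge0,\qquad q-p\ge\xi\eta,\qquad 2q\ge1. \tag{12}$$

If $g_R=0$, then $g_L=0$ and $B=M$, and (12) forces $\ell r=0$. The partition is then consecutive. We assume $g_R>0$ and derive a contradiction.

*Step 3: the right neighbor of $M$.* Sum (4), with middle point $\zeta_R$ and weights $y_iy_k/q^2$, over $i\in B\cap L$ and $k\in B\cap R$. This gives $\langle g_L\zeta_R-b_L,\ b_R-g_R\zeta_R\rangle\ge0$, and so

$$-g_R\langle\zeta_R,b_L\rangle-g_L\langle\zeta_R,b_R\rangle\le c .$$

Now $g_L\le g_R$, and $\langle\zeta_R,b_R\rangle\ge0$ by (8). So (10) implies $g_R\delta<u_R+c$. Subtract $2pq$ times this inequality from (11), and use (12):

$$2p(qg_L-2\ell r)\delta\ >\ \tfrac12\xi\eta\,\beta+2q(q-p)c+2pq\,u_L\ \ge\ \tfrac12\xi\eta(\beta+2c)+2pq\,u_L. \tag{13}$$

In particular, $qg_L>2\ell r$. Set

$$\tau=1-\frac{2\ell r}{qg_L}\in(0,1].$$

From $qg_L\le\ell$ we get $\tau\le\eta$, and from $qg_L\le qg_R\le r$ we get $\tau\le\xi$. Also, (6) and $qg_R\ge qg_L>2\ell r$ give

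$$p<\ell+r-4\ell r=\ell\eta+r\xi\le\max\{\xi,\eta\}.$$

Therefore

$$p\tau\le\max\{\xi,\eta\}\min\{\xi,\eta\}=\xi\eta. \tag{14}$$

*Step 4: the left neighbor of $M$.* Since $g_L>0$, (10) applies to $T=L$. By (8), $\langle\zeta_L,b_L\rangle\ge g_L\|\zeta_L\|^2$. Completing the square and using (9),

$$g_L\delta<u_L-\|g_L\zeta_L\|^2-\langle g_L\zeta_L,b_R\rangle\le u_L+\tfrac14\|b_R\|^2\le u_L+\tfrac14(\beta+2c).$$

The left side of (13) equals $2pq\tau\,g_L\delta$. By the last display and (14), it is at most

$$2pq\tau\,u_L+\tfrac12pq\tau(\beta+2c)\le2pq\,u_L+\tfrac12\xi\eta(\beta+2c).$$

This contradicts (13). □

The passage from two blocks to $t$ blocks is the usual one [HwangRoth].

*Proof of Theorem 1.* Clearly (ii) implies (iii). By Proposition 1, only (iv) ⇒ (ii) and the final assertion remain.

Suppose first that the points are distinct. Any two blocks of an optimal partition form an optimal bipartition of their union, and a subsequence of an obtuse sequence is obtuse. By Proposition 2, one of the two blocks precedes the other. This holds for every pair of blocks, so every block is consecutive.

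In general, replace $z_i$ by $(z_i,\varepsilon i)\in\mathbb R^{d+1}$. The new points are distinct and the new sequence is obtuse. Some fixed consecutive partition is optimal along a sequence $\varepsilon\to0$, and by continuity it is optimal in the limit. □

### 1.3 Exact solutions

Weights $\omega(i,j)$ on the edges $0\le i<j\le n$ are *Monge* if $\omega(i,j)+\omega(i',j')\le\omega(i,j')+\omega(i',j)$ whenever $i<i'<j<j'$. For such weights, a shortest path from $0$ to $n$ with exactly $t$ edges can be found with $O(nt)$ operations and weight evaluations by matrix searching [AKMSW]. Chi and Lian [ChiLian] find it with $O(n\log n)$.

**Corollary 1.** *Suppose that $n$ weighted points in $\mathbb R^d$ admit an obtuse ordering, which need not be given. For any $t$, an optimal k-means partition into $t$ blocks can be found with $O(dn\log n)$ arithmetic operations.*

*Proof.* By (4), a point farthest from any chosen point coincides with an end of the obtuse sequence. Also by (4), sorting by distance from that end recovers the sequence or its reverse, with ties only between equal points.

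By Theorem 1, it suffices to search over consecutive partitions. These are the paths with $t$ edges for the weights $\omega(i,j)=-F(\{i+1,\dots,j\})$. The weights are Monge by Proposition 1, and each is computed from prefix sums with $O(d)$ operations. □

**Example:** A sequence is obtuse if each of its coordinates is monotone, because every coordinate then contributes a nonnegative term to (4). This covers any number of data streams that rank the locations in the same order. It also covers every two-objective Pareto front. For such fronts, Dupin, Nielsen and Talbi [DNT] proposed dynamic programming over intervals as a heuristic for k-means. Theorem 1 shows that restricting to intervals loses nothing.

**Example:** Functions $z_1\le\dots\le z_n$ in $L^2$ form an obtuse sequence in their span. In particular, this holds for the quantile functions of stochastically ordered distributions on $\mathbb R$ with finite variance. So k-means for such distributions, in the quadratic Wasserstein metric, has consecutive solutions.

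**Example:** Let $s_1<\dots<s_n$ be real, with $n\ge3$, and let $0<\alpha\le2$. The numbers $\Delta_{ij}=|s_i-s_j|^\alpha$ are squared Euclidean distances [Schoen], and (3) becomes the energy clustering criterion of [LiRizzo]. By Theorem 1, it has CPP for all weights if and only if $\alpha\ge1$.

The theorem also solves the problem of finding the single best subset.

**Corollary 2.** *Suppose the origin can be inserted somewhere in $z_1,\dots,z_n$ so that the resulting sequence is obtuse. Then the maximum of the Gaussian score over all $S\subseteq\mathcal V$ is attained on an initial or final segment.*

*Proof.* Give the origin weight $N$. A bipartition of the enlarged sequence has score $F(S)+O(1/N)$, where $S$ is the block that avoids the inserted point. By Theorem 1, some optimal $S$ is an initial or final segment. Let $N\to\infty$. □

### 1.4 Results for other score functions

Let $h$ be a $C^2$ function with $h''>0$ on an open interval $I$. The planar score $y\,h(x/y)$ is convex and subadditive. For points $z_i\in I^d$ whose coordinates are nondecreasing in $i$, define

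$$F_h(S)=y(S)\sum_{k=1}^dh(\mu_{S,k}).$$

Each summand has CPP [PehlNeill] and is consecutive submodular [Gron, Pehl]. Inequality (2) is linear in $F$, so $F_h$ is consecutive submodular for every $Y$. However, only the Gaussian score retains CPP.

**Theorem 2.** *$F_h$ has CPP for every $d$, every such sequence and every $Y$ if and only if $h$ is a quadratic polynomial.*

*Proof.* Adding an affine function to $h$ changes the score of every partition by the same amount. So sufficiency follows from Theorem 1.

For necessity, fix $a<m<b$ in $I$, and replace $h$ by $D(s)=h(s)-h(m)-h'(m)(s-m)$. Take three items with weights $\theta,N,1-\theta$, where $0<\theta<1$. Let $d_1$ coordinates take the values $a,m,m$ on these items, and let $d_2$ coordinates take the values $m,m,b$.

As $N\to\infty$, the score of the block containing item $2$ tends to $0$. So CPP implies

$$d_1D\big(m+\theta(a-m)\big)+d_2D\big(m+(1-\theta)(b-m)\big)\le\max\{\theta d_1D(a),\ (1-\theta)d_2D(b)\}.$$

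Let $d_1/d_2$ tend to the value that makes the two terms in the maximum equal. Then

$$\frac{D(m+\theta(a-m))}{\theta D(a)}+\frac{D(m+(1-\theta)(b-m))}{(1-\theta)D(b)}\le1 .$$

As $b\downarrow m$, the second fraction tends to $1-\theta$. Hence $D(m+\theta(a-m))\le\theta^2D(a)$. Letting $\theta\downarrow0$ gives $D(a)\ge\frac12h''(m)(a-m)^2$. The symmetric argument applies to $b$. Thus

$$\int_m^s(s-v)\,h''(v)\,dv\ \ge\ \tfrac12h''(m)(s-m)^2\qquad\text{for all }s,m\in I.$$

On any compact subinterval of $I$, choose $m$ to maximize $h''$, and take $s$ to be each endpoint in turn. The inequality forces $h''$ to be constant on that subinterval. □

In particular, the Poisson score $h(s)=s\log s$, summed over suitable monotone streams, is consecutive submodular for all weights and still fails CPP.

### 1.5 Notes on the hypotheses

**(i) The weights.** In Theorem 1, consecutive submodularity for a single $Y$ is not enough. Take

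$$z_1,z_2=\left(\pm\tfrac{\sqrt3}2,0,0\right),\qquad z_3,z_4=\left(0,\pm\tfrac{\sqrt3}2,\tfrac1{\sqrt2}\right),\qquad Y=(2,1,1,2).$$

The errors of $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{1,2,3\}$, $\{2,3,4\}$, $\mathcal V$ are $2,1,2,3,3,5$, so (2) holds. The best consecutive bipartition has error $3$, while $\{1,3\},\{2,4\}$ has error $8/3$.

**(ii) Convex polygons.** The vertices of a convex polygon need not admit an obtuse ordering, but their optimal blocks are still close to consecutive. Call a partition *noncrossing* (or *nested*, as in [BorHwang]) if no two blocks alternate on four indices.

**Proposition 3.** *Let $z_1,\dots,z_n$ be the vertices of a convex polygon in cyclic order, with any positive weights. Every optimal k-means partition is noncrossing, and each of its blocks is a union of at most three arcs. An optimal partition can be found with a number of arithmetic operations polynomial in $n$ and $t$.*

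*Proof.* By Lemma 2, any two blocks are strictly separated by a line. So the partition is noncrossing, and each gap between arcs of a block is a union of other blocks.

Suppose a block $A$ has $k\ge4$ gaps, and pick the centroid of one block in each gap. These $k$ centroids and the points of $A$ are the vertices of a convex polygon, because orientation determinants are affine in each point. The point $\mu_A$ lies in its interior. Join $\mu_A$ to every vertex.

Of the resulting triangles, $|A|-k$ have two vertices in $A$. If their angles at $\mu_A$ sum to $\gamma$, then their angles at points of $A$ sum to $(|A|-k)\pi-\gamma$.

In each of the other $2k$ triangles, Lemma 2 shows that the angle at the chosen centroid is smaller than the angle at $\mu_A$. So their angles at points of $A$ sum to more than $2k\pi-2(2\pi-\gamma)$.

The interior angles at points of $A$ therefore sum to more than $(|A|+k-4)\pi+\gamma\ge|A|\pi$, which contradicts convexity.

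In the linear order, each block is thus a union of at most four intervals. For each interval and each number of blocks, compute the best noncrossing partition of this kind as follows. Enumerate the $O(n^7)$ choices for the block containing the first element. At most four intervals remain, and they are independent subproblems. There are $O(t^3)$ ways to divide the remaining blocks among them. □

**(iii) Euclidean distances.** The last expression in (3) makes sense for any symmetric nonnegative array $\Delta$. Step 4 of Proposition 2 uses positivity of the inner product. We have not determined whether $\Delta_{ik}\ge\Delta_{ij}+\Delta_{jk}$ implies CPP for arrays that are not squared Euclidean distances.
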